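\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tod}{\overset{D}{\rightarrow}}
\DeclareMathOperator{\bdiag}{bdiag}
\DeclareMathOperator{\mixN}{mixN}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Limit Theorems for Penalized Quasi-Likelihood
Estimation in Generalized Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized quasi-likelihood (PQL) fits a generalized linear mixed model by
maximizing over the fixed and random effects together. Ning, Hui and Welsh
found the limiting distributions of this estimator for many large clusters,
both conditionally on the random effects and unconditionally. Their proof
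expands a system of equations whose dimension diverges. We give a short,
self-contained proof that works in one cluster at a time. A single inequality
gives consistency and bounds the Taylor remainder in both regimes, after which
only Markov's inequality and classical central limit theorems are needed. The
argument also removes one regularity condition, and the background growth
restrictions in the results for the prediction gap and the linear predictor.
\end{abstract}

\noindent\textbf{Keywords}\quad Clustered data, Convexity, Normal
scale-mixture, Prediction gap, Two-stage estimation

\section{Introduction}

Generalized linear mixed models (GLMMs) describe clustered responses by giving
each cluster its own random regression coefficients. Integrating these out is
expensive, and penalized quasi-likelihood (PQL; Breslow and Clayton, 1993)
maximizes over them instead. The computation is then easy, but the number of
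estimated quantities grows with the number of clusters, so fixed-dimensional
asymptotic theory does not apply directly.

Several large sample results are available when the clusters are large.
Consistency of PQL and related estimators was studied by Jiang (1999), Vonesh
et al.\ (2002) and Hui et al.\ (2017), and inference on random effects by Paik
et al.\ (2015) and, in linear models, by Lyu and Welsh (2022). Jiang et al.\
(2022) and Gao et al.\ (2026) obtained limiting distributions for estimators
based on the integrated likelihood. The distribution theory for PQL is due to
Ning, Hui and Welsh (2026), henceforth NHW. They proved asymptotic normality
conditionally on the random effects, and showed that unconditionally the error
in a predicted random effect can have a normal scale-mixture limit.

The proof of NHW is the only one we know. It first establishes consistency in
the maximum norm, separately for each regime. It then inverts the full Hessian
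by block inversion and the Woodbury identity, writes the Taylor remainder as a
geometric series of matrices of growing dimension, and bounds this series in
two passes for each relative growth rate.

In this article we prove their main result for the conditional regime
(Theorem 1), and with it their unconditional results (Theorems 2--5 and
Corollary 1), without any of those steps. We work with the error $\delta_i$ in
the total coefficient vector of cluster $i$, fixed plus random. Multiplying the
estimating equation of that cluster by $\delta_i$ bounds both its Taylor
remainder and its shrinkage term. The other clusters enter this bound only
through one scalar, and averaging the same bound shows that the scalar is
stochastically bounded. Only $p\times p$ matrices are inverted, where $p$ is
the number of covariates.

Several ingredients have precedents. NHW observed that the estimated random
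effects sum to zero, identified the leading terms of the expansions, and
obtained the mixture limit by conditioning; we rederive these facts. Estimating
a population coefficient by an average of cluster coefficients is the
two-stage or mean group method (Davidian and Giltinan, 1995; Pesaran and Smith,
1995). Its large-cluster equivalence to shrinkage estimators is known in other
models (Demidenko, 1997; Hsiao et al., 1999), and Fern\'andez-Val and Lee
(2013) give higher order expansions for averages of unpenalized cluster
estimators. Quadratic shrinkage towards the average coefficient also appears in
multi-task and federated learning (Evgeniou and Pontil, 2004; Hanzely and
Richt\'arik, 2020), where Chen et al.\ (2023) derive risk bounds under strong
convexity. Multiplying an estimating equation by the error is a standard
convexity device. Our contribution is to combine these ideas into Lemma
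\ref{lem:basic}, which replaces both the consistency proofs and the remainder
analysis of NHW.

Section 2 describes the model. Sections 3 and 4 state the results for the two
regimes, numbered as in the arXiv version of NHW, to which all our comparisons
refer. Section 5 gives an extension, and Section 6 concludes. All proofs are in
the Supplementary Material that follows the references.

\section{Generalized Linear Mixed Models}

There are $m$ independent clusters of sizes $n_1,\ldots,n_m$. Put
$N=\sum_i n_i$, $n=N/m$, $n_L=\min_i n_i$ and $n_U=\max_i n_i$. A dot marks a
true value. Given the random effect $\dot b_i\in\mathbb R^p$, the responses
$y_{i1},\ldots,y_{in_i}$ are independent with densities
\[
f(y_{ij}\mid\dot\beta,\dot b_i,\dot\phi)
=\exp[\dot\phi^{-1}\{y_{ij}\dot\eta_{ij}-a(\dot\eta_{ij})\}
+c(y_{ij},\dot\phi)],
\qquad \dot\eta_{ij}=x_{ij}^\top(\dot\beta+\dot b_i).
\]
The domain of $a$ is the natural parameter space, taken as usual to be an open
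interval. As in Theorems 1--5 of NHW, the link is canonical and each of the
non-random covariates has both a fixed and a random coefficient. We write $X_i$
for the matrix with rows $x_{ij}^\top$.

Let $\theta=(\beta^\top,b^\top)^\top$ with
$b=(b_1^\top,\ldots,b_m^\top)^\top$. The PQL estimator $\hat\theta$ maximizes
\begin{equation}\label{eq:Q}
Q(\theta)=\sum_{i=1}^m\sum_{j=1}^{n_i}\ln f(y_{ij}\mid\beta,b_i,\hat\phi)
-\frac12\sum_{i=1}^m b_i^\top\hat G^{-1}b_i .
\end{equation}
The working covariance matrix $\hat G$ and dispersion $\hat\phi$ may depend on
all of the data, and need not be consistent.

\section{Conditional on Random Effects}

Throughout, $m,n_L\to\infty$ with $n_U=O(n_L)$, and $\|\cdot\|$ is the
Euclidean or spectral norm. Define
\[
J_i=\sum_{j=1}^{n_i}a''(\dot\eta_{ij})x_{ij}x_{ij}^\top,\qquad
\dot H_i=n_i\dot\phi J_i^{-1},\qquad
\dot H=\frac1m\sum_{i=1}^m\frac{n}{n_i}\dot H_i .
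\]
We use the following conditions from NHW.
\begin{enumerate}
\item[(C1)] On its domain, $a$ has three continuous derivatives,
$c_0\le a''\le c_0^{-1}$ and $|a'''|\le c_0^{-1}$, where $c_0>0$ is a constant.
\item[(C2)] There is a constant $L$ with $\|x_{ij}\|\le L$ for all $i,j$. The
$J_i$ are invertible, $\dot H_i\to\dot K_i$ for each fixed $i$, and
$\dot H\to\dot K$, with positive definite limits.
\item[(C3)] The coordinates of $\dot\theta$ lie in a fixed compact set.
\item[(C4)] $\hat G$ is symmetric positive definite, $\hat\phi>0$, and both
$\hat G^{-1}$ and $\hat\phi$ are $O_p(1)$.
\end{enumerate}
The convergence $\dot H_i\to\dot K_i$ need not be uniform in $i$. NHW phrase
(C3) using a compact subset of $\mathbb R^{(m+1)p}$. Every vector lies in such
a set, so some uniformity in $m$ is implicit, and we take it coordinatewise.
Their fourth moment condition (C5) is not needed.

Let $A$ be a $q\times(m+1)p$ matrix with the finite selection property: for
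some fixed $k$, its first $(k+1)p$ columns converge to a matrix $A_0$ and its
other columns vanish. Let $A_r$ consist of its last $mp$ columns. Put
$D_r=\bdiag(n_1^{1/2}I_p,\ldots,n_m^{1/2}I_p)$ and $D=\bdiag(N^{1/2}I_p,D_r)$,
where $\bdiag$ forms a block-diagonal matrix, and
\[
\Omega=\lim A\bdiag(\dot H,\dot H_1,\ldots,\dot H_m)A^\top,\qquad
\Omega_r=\lim A_r\bdiag(\dot H_1,\ldots,\dot H_m)A_r^\top .
\]

\subsection{Main Result for the Conditional Regime}

Let $\bar b=m^{-1}\sum_i\dot b_i$, and let $\dot\theta^*$ be the vector with
blocks $\dot\beta+\bar b,\ \dot b_1-\bar b,\ldots,\dot b_m-\bar b$.

\begin{theorem}\label{thm:cond}
Suppose that (C1)--(C4) hold and $m/n_L\to0$. Conditionally on $\dot b$,
\begin{enumerate}
\item[(a)] $\|\hat\theta-\dot\theta^*\|_\infty\le\|\hat\theta-\dot\theta^*\|
=O_p\{(m/n)^{1/2}\}=o_p(1)$;
\item[(b)] $AD(\hat\theta-\dot\theta^*)\tod N(0,\Omega)$.
\end{enumerate}
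\end{theorem}

This is Theorem 1 of NHW, with a rate in the Euclidean norm added to part (a).

\section{Unconditional Regime}

Now let the $\dot b_i$ be independent draws from a distribution $F$ with mean
zero and covariance matrix $\dot G$. NHW take $F$ to be normal, but this is not
required. \emph{All results in this section assume (C1), (C2) and (C4) only},
with the limits in (C2) holding almost surely. Thus $\dot K_i$ is a function of
$\dot b_i$. The index $i$ is fixed in each statement.

\subsection{Fixed Effects}

\begin{theorem}\label{thm:fixed}
If $m/n_L^2\to0$, then $m^{1/2}(\hat\beta-\dot\beta)\tod N(0,\dot G)$.
\end{theorem}

\subsection{Estimators of the Random Effects}

\begin{theorem}\label{thm:random}
$A_r(\hat b-\dot b)\to0$ in probability.
\end{theorem}

\subsection{Prediction Gap}

Write $\mixN(0,\Sigma,F)$ for the law of a vector that is $N\{0,\Sigma(b)\}$
given $b$, where $b\sim F$. Write $*$ for convolution and $F_{\dot b}$ for the
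joint law of the random effects.

\begin{theorem}\label{thm:gap}
The prediction gap $\hat b_i-\dot b_i$ has the following limits.
\begin{enumerate}
\item[(a)] $n_i^{1/2}(\hat b_i-\dot b_i)\tod\mixN(0,\dot K_i,F)$ when
$m/n_i\to\infty$.
\item[(b)] $n_i^{1/2}(\hat b_i-\dot b_i)\tod
\mixN(0,\dot K_i,F)*N(0,\gamma_i^{-1}\dot G)$ when
$m/n_i\to\gamma_i\in(0,\infty)$.
\item[(c)] $m^{1/2}(\hat b_i-\dot b_i)\tod N(0,\dot G)$ when $m/n_i\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:joint}
If $m/n_L\to\infty$, then
$A_rD_r(\hat b-\dot b)\tod\mixN(0,\Omega_r,F_{\dot b})$.
\end{corollary}

NHW also assume $m/n_L^2\to0$ in Theorems \ref{thm:random} and \ref{thm:gap}
and Corollary \ref{cor:joint}.

\subsection{Linear Predictor}

\begin{theorem}\label{thm:lin}
For each $x\in\mathbb R^p$,
$n_i^{1/2}x^\top(\hat\beta+\hat b_i-\dot\beta-\dot b_i)\tod
\mixN(0,x^\top\dot K_ix,F)$.
\end{theorem}

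Here NHW assume both $m/n_L^2\to0$ and $m/n_U^{1/2}\to\infty$. Neither is
needed.

\section{Poisson and Bernoulli Responses}

For Poisson and Bernoulli responses, the bounds in (C1) hold on compact
intervals but not on the whole line. A truncation extends the proof to these
cases. In both parts below, $Q$ has a unique maximizer with probability tending
to one, and $\hat\theta$ may be defined arbitrarily otherwise.

\begin{proposition}\label{prop:local}
(a) Theorem \ref{thm:cond} holds without (C1) if all the $\dot\eta_{ij}$ lie in
a fixed compact subset of the domain of $a$. For Poisson and Bernoulli
responses, this follows from (C2) and (C3).

(b) Consider Poisson or Bernoulli responses with $F=N(0,\dot G)$. Suppose that
(C4) holds, $\|x_{ij}\|\le L$, the eigenvalues of $n_i^{-1}X_i^\top X_i$ are
uniformly bounded away from zero, and $\dot H_i\to\dot K_i$ almost surely for
each fixed $i$. If $m/n_L^2\to0$, then the conclusions of Theorems
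\ref{thm:fixed}--\ref{thm:lin} and Corollary \ref{cor:joint} hold.
\end{proposition}

\section{Discussion}

The proofs show that $\hat\beta+\hat b_i$ has the usual linear expansion of a
generalized linear model fitted to cluster $i$ alone, with error $O_p(n^{-1})$,
and that $\hat\beta$ is the average of these vectors. This explains the two
growth restrictions that remain. The error must be small compared with
$N^{-1/2}$ in Theorem \ref{thm:cond}, and with $m^{-1/2}$ in Theorem
\ref{thm:fixed}. It is always small compared with $n^{-1/2}$, so results for a
single cluster need no restriction.

The averaging identity relies on each covariate having both a fixed and a
random coefficient. We have not treated other designs, including the special
cases that NHW discuss alongside their five theorems.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Breslow, N. E. and Clayton, D. G. (1993). Approximate inference in generalized
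linear mixed models. \emph{J. Amer. Statist. Assoc.} 88, 9--25.

Chen, S., Zheng, Q., Long, Q. and Su, W. J. (2023). Minimax estimation for
personalized federated learning: an alternative between FedAvg and local
training? \emph{J. Mach. Learn. Res.} 24. arXiv:2103.01901.

Davidian, M. and Giltinan, D. M. (1995). \emph{Nonlinear Models for Repeated
Measurement Data}. Chapman and Hall.

Demidenko, E. (1997). Asymptotic properties of nonlinear mixed-effects models.
In \emph{Modelling Longitudinal and Spatially Correlated Data}. Springer.

Evgeniou, T. and Pontil, M. (2004). Regularized multi-task learning. In
\emph{Proc. 10th ACM SIGKDD Conference}, 109--117.

Fern\'andez-Val, I. and Lee, J. (2013). Panel data models with nonadditive
unobserved heterogeneity: estimation and inference. \emph{Quant. Econ.} 4,
453--481.

Gao, Z., Mo, H. and Lyu, Z. (2026). Asymptotic theory for restricted maximum
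likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

Hanzely, F. and Richt\'arik, P. (2020). Federated learning of a mixture of
global and local models. arXiv:2002.05516.

Hsiao, C., Pesaran, M. H. and Tahmiscioglu, A. K. (1999). Bayes estimation of
short-run coefficients in dynamic panel data models. In \emph{Analysis of
Panels and Limited Dependent Variable Models}. Cambridge University Press.

Hui, F. K. C., M\"uller, S. and Welsh, A. H. (2017). Joint selection in mixed
models using regularized PQL. \emph{J. Amer. Statist. Assoc.} 112, 1323--1333.

Jiang, J. (1999). Conditional inference about generalized linear mixed models.
\emph{Ann. Statist.} 27, 1974--2007.

Jiang, J., Wand, M. P. and Bhaskaran, A. (2022). Usable and precise asymptotics
for generalized linear mixed model analysis and design. \emph{J. R. Stat. Soc.
B} 84, 55--82.

Lyu, Z. and Welsh, A. H. (2022). Asymptotics for EBLUPs: nested error
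regression models. \emph{J. Amer. Statist. Assoc.} 117, 2028--2042.

Ning, X., Hui, F. K. C. and Welsh, A. H. (2026). Asymptotic results for
penalized quasi-likelihood estimation in generalized linear mixed models.
\emph{Statist. Sinica} 36, 1257--1278. arXiv:2405.01026 (2024).

Paik, M. C., Lee, Y. and Ha, I. D. (2015). Frequentist inference on random
effects based on summarizability. \emph{Statist. Sinica} 25, 1107--1132.

Pesaran, M. H. and Smith, R. (1995). Estimating long-run relationships from
dynamic heterogeneous panels. \emph{J. Econometrics} 68, 79--113.

Vonesh, E. F., Wang, H., Nie, L. and Majumdar, D. (2002). Conditional
second-order generalized estimating equations for generalized linear and
nonlinear mixed-effects models. \emph{J. Amer. Statist. Assoc.} 97, 271--283.

\endgroup

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
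\renewcommand{\theequation}{S\arabic{equation}}

\noindent{\LARGE Supplementary Material}

\bigskip\noindent
We treat the two regimes together. In the conditional regime, expectations and
stochastic orders are conditional on $\dot b$. In both regimes
$\sup_iE\|\dot b_i\|^2<\infty$, and hence $\bar b=O_p(1)$. A bar denotes an
average over clusters. Put $\kappa=c_0^{-1}\ge1$ and
\[
P=\hat\phi\,\hat G^{-1},\qquad
\delta_i=(\hat\beta+\hat b_i)-(\dot\beta+\dot b_i),\qquad
h_i=\|(X_i^\top X_i)^{-1}\| .
\]
By (C4), $P$ is positive definite and $O_p(1)$. By (C1), $J_i$ lies between
$\kappa^{-1}X_i^\top X_i$ and $\kappa X_i^\top X_i$, so
\[
\|J_i^{-1}\|\le\kappa h_i,\qquad
h_i\le\kappa\|J_i^{-1}\|\le\kappa\tr(\dot H_i)/(\dot\phi n_i).
\]
The $h_i$ are non-random, and (C2) now gives $\bar h=O(n^{-1})$, and
$h_i=O(n^{-1})$ for fixed $i$.

Let $\dot\mu_i$ and $\hat\mu_i$ have entries $a'(\dot\eta_{ij})$ and
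$a'(\dot\eta_{ij}+x_{ij}^\top\delta_i)$, and put
$\varepsilon_{ij}=y_{ij}-\dot\mu_{ij}$. Given $\dot b$, these residuals are
independent and centred, with variances
$\dot\phi a''(\dot\eta_{ij})\in[\dot\phi/\kappa,\dot\phi\kappa]$. Let $z_i$ be
the length of the projection of the vector $\varepsilon_i$ onto the column
space of $X_i$, so that $Ez_i^2\le p\dot\phi\kappa$. Finally, set
\[
\xi_i=1+z_i^2+\|\dot b_i\|^2,\qquad R_i=\kappa^4h_i\xi_i .
\]
The means of the $\xi_i$ are uniformly bounded, so Markov's inequality gives
\begin{equation}\label{eq:R}
\bar R=O_p(n^{-1}),\qquad R_i=O_p(n^{-1})\ \text{ for fixed }i .
\end{equation}

\section{Proofs for Consistency}

At a finite endpoint of its open domain, $a$ would tend to infinity by Fatou's
lemma. Since $a''$ is bounded, the domain must be $\mathbb R$. The Hessian of
$-\hat\phi Q$ dominates the positive definite quadratic form
$\sum_i\{\kappa^{-1}\|X_i(\beta+b_i)\|^2+b_i^\top Pb_i\}$, so $\hat\theta$
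exists and is unique. Setting the derivative of \eqref{eq:Q} in $b_i$ to zero
gives
\begin{equation}\label{eq:score}
X_i^\top(\hat\mu_i-\dot\mu_i)+P\hat b_i=X_i^\top\varepsilon_i .
\end{equation}
The equation for $\beta$ is the sum of these equations with the terms
$P\hat b_i$ omitted. Hence $\sum_i\hat b_i=0$, and averaging the definition of
$\delta_i$ yields the exact identities
\begin{equation}\label{eq:id}
\hat\beta-(\dot\beta+\bar b)=\bar\delta,\qquad
\hat b_i-(\dot b_i-\bar b)=\delta_i-\bar\delta .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\Lambda=(1+\|P\|)(1+\|\hat\beta-\dot\beta\|^2)$. Then $\Lambda=O_p(1)$
and, for every $i\le m$,
\begin{equation}\label{eq:basic}
\|X_i\delta_i\|^2+\hat b_i^\top P\hat b_i\le\kappa^2\Lambda\xi_i,
\qquad \|\delta_i\|^2\le\Lambda R_i .
\end{equation}
\end{lemma}

\begin{proof}
Put $v_i=\hat b_i-\delta_i=\dot b_i-(\hat\beta-\dot\beta)$, and multiply
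\eqref{eq:score} by $2\delta_i^\top$. The three terms satisfy
\begin{align*}
2\delta_i^\top X_i^\top(\hat\mu_i-\dot\mu_i)
 &\ge2\kappa^{-1}\|X_i\delta_i\|^2
 &&\text{since }a''\ge\kappa^{-1},\\
2\delta_i^\top P\hat b_i
 &\ge\hat b_i^\top P\hat b_i-v_i^\top Pv_i
 &&\text{since the difference is }\delta_i^\top P\delta_i,\\
2\delta_i^\top X_i^\top\varepsilon_i
 &\le\kappa^{-1}\|X_i\delta_i\|^2+\kappa z_i^2
 &&\text{since }\delta_i^\top X_i^\top\varepsilon_i\le\|X_i\delta_i\|z_i .
\end{align*}
Therefore
\[
\kappa^{-1}\|X_i\delta_i\|^2+\hat b_i^\top P\hat b_i
\le\kappa z_i^2+\|P\|\,\|v_i\|^2\le\kappa\Lambda\xi_i,
\]
where the last step uses
$\|v_i\|^2\le(1+\|\hat\beta-\dot\beta\|^2)(1+\|\dot b_i\|^2)$. This gives the
first bound in \eqref{eq:basic}. The second follows from
$\|\delta_i\|^2\le h_i\|X_i\delta_i\|^2$.

Averaging the second bound gives $\|\bar\delta\|^2\le\Lambda\bar R$. By
\eqref{eq:id},
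\[
\Lambda\le(1+\|P\|)(1+2\|\bar b\|^2)+2(1+\|P\|)\bar R\,\Lambda .
\]
The first term is $O_p(1)$. By \eqref{eq:R}, the coefficient of $\Lambda$ on
the right is at most $1/2$ with probability tending to one. Hence
$\Lambda=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}(a)]
By \eqref{eq:id}, Lemma \ref{lem:basic} and \eqref{eq:R},
\[
\|\hat\theta-\dot\theta^*\|^2
=\|\bar\delta\|^2+\sum_{i=1}^m\|\delta_i-\bar\delta\|^2
\le\sum_{i=1}^m\|\delta_i\|^2\le m\Lambda\bar R=O_p(m/n).\qedhere
\]
\end{proof}

\section{Proofs of Distributional Results}

Let $u_i=J_i^{-1}X_i^\top\varepsilon_i$. In either regime the $u_i$ are
independent and centred. Given $\dot b$, the covariance matrix of $u_i$ is
$\dot\phi J_i^{-1}=\dot H_i/n_i$. Thus $E\|u_i\|^2\le p\dot\phi\kappa h_i$, and
\begin{equation}\label{eq:u}
\bar u=O_p(N^{-1/2}),\qquad u_i=O_p(n^{-1/2})\ \text{ for fixed }i .
\end{equation}

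\begin{lemma}\label{lem:lin}
$\bar\delta=\bar u+O_p(n^{-1})$, and $\delta_i=u_i+O_p(n^{-1})$ for fixed $i$.
\end{lemma}

\begin{proof}
Taylor's theorem for $a'$ gives
$X_i^\top(\hat\mu_i-\dot\mu_i)=J_i\delta_i+r_i$ with
$\|r_i\|\le\kappa L\|X_i\delta_i\|^2$. By \eqref{eq:score},
$\delta_i-u_i=-J_i^{-1}(r_i+P\hat b_i)$. The first bound in \eqref{eq:basic}
controls both terms:
\[
\|r_i\|\le L\kappa^3\Lambda\xi_i,\qquad
\|P\hat b_i\|\le(\|P\|\,\hat b_i^\top P\hat b_i)^{1/2}\le\kappa\Lambda\xi_i,
\]
as $\|P\|\le\Lambda$ and $\xi_i\ge1$. Hence
$\|\delta_i-u_i\|\le(L+1)\Lambda R_i$ for every $i\le m$. Both claims follow
from \eqref{eq:R}, since $\Lambda=O_p(1)$ does not depend on $i$.
\end{proof}

Combining Lemma \ref{lem:lin} with \eqref{eq:id} and \eqref{eq:u}, we have in
both regimes, for fixed $i$ and any relative growth of $m$ and $n$,
\begin{align}
\hat\beta-\dot\beta-\bar b&=\bar u+O_p(n^{-1}),\label{eq:beta}\\
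n_i^{1/2}(\hat b_i-\dot b_i+\bar b)&=n_i^{1/2}u_i+O_p(m^{-1/2}+n^{-1/2}).
\label{eq:b}
\end{align}

\begin{lemma}\label{lem:clt}
Conditionally on $\dot b$, $n_i^{1/2}u_i\tod N(0,\dot K_i)$ for fixed $i$. If
$m/n\to0$, then also $N^{1/2}\bar u\tod N(0,\dot K)$.
\end{lemma}

\begin{proof}
The residuals have uniformly bounded conditional fourth moments, because
\[
\ln E(e^{t\varepsilon_{ij}}\mid\dot b)
=\dot\phi^{-1}\{a(\dot\eta_{ij}+\dot\phi t)-a(\dot\eta_{ij})
-\dot\phi t\,a'(\dot\eta_{ij})\}\le\dot\phi\kappa t^2/2 .
\]
Each of the two vectors is a sum $\sum_l w_l\varepsilon_l$ of residuals, with
vector weights that are fixed given $\dot b$. The covariance matrices are
$\dot H_i\to\dot K_i$ and $\dot H\to\dot K$. The residual variances are bounded
below, so $\sum_l\|w_l\|^2=O(1)$. In the two cases, $\max_l\|w_l\|$ is at most
\[
\kappa Ln_i^{1/2}h_i=O(n^{-1/2})\quad\text{and}\quad
\kappa LN^{1/2}m^{-1}\max_ih_i\le\kappa LN^{1/2}\bar h=O\{(m/n)^{1/2}\}.
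\]
Thus $\sum_l\|w_l\|^4\to0$, and Lyapunov's central limit theorem applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cond}(b)}

By \eqref{eq:beta}, \eqref{eq:b} and $m/n\to0$, the first $k+1$ blocks of
$D(\hat\theta-\dot\theta^*)$ equal
\[
(N^{1/2}\bar u,\ n_1^{1/2}u_1,\ldots,n_k^{1/2}u_k)+o_p(1).
\]
Deleting $u_1,\ldots,u_k$ from the sum defining $\bar u$ changes the first
block by $O_p(m^{-1/2})$ and makes the blocks independent. By Lemma
\ref{lem:clt}, their joint limit is
$N\{0,\bdiag(\dot K,\dot K_1,\ldots,\dot K_k)\}$. The first $(k+1)p$ columns of
$A$ converge to $A_0$ and the others vanish, so the result follows from
Slutsky's theorem. \qed

\medskip
Condition (C3) was used only to obtain $\bar b=O(1)$ and \eqref{eq:R}. If
$\max_ih_i=O(n^{-1})$, the strong law of large numbers gives both for almost
every realization of normal random effects, so Theorem \ref{thm:cond} then
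holds for those realizations too.

\subsection{Proofs of Theorems \ref{thm:fixed}--\ref{thm:lin} and Corollary
\ref{cor:joint}}

Apply bounded convergence to the conditional characteristic functions in Lemma
\ref{lem:clt}. Unconditionally, this gives
$n_i^{1/2}u_i\tod V_i\sim\mixN(0,\dot K_i,F)$. The classical central limit
theorem gives $m^{1/2}\bar b\tod V_0\sim N(0,\dot G)$. Deleting
$\dot b_1,\ldots,\dot b_k$ from the sum defining $\bar b$ changes
$m^{1/2}\bar b$ by $O_p(m^{-1/2})$. Hence, for every fixed $k$,
\begin{equation}\label{eq:joint}
(m^{1/2}\bar b,\ n_1^{1/2}u_1,\ldots,n_k^{1/2}u_k)\tod(V_0,V_1,\ldots,V_k),
\quad\text{with independent blocks.}
\end{equation}

By \eqref{eq:u} and \eqref{eq:beta},
$m^{1/2}(\hat\beta-\dot\beta)=m^{1/2}\bar b+O_p(n^{-1/2}+m^{1/2}n^{-1})$, which
proves Theorem \ref{thm:fixed}. Next, \eqref{eq:b} reads
\[
n_i^{1/2}(\hat b_i-\dot b_i)
=n_i^{1/2}u_i-(n_i/m)^{1/2}\,m^{1/2}\bar b+o_p(1).
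\]
So $\hat b_i-\dot b_i=O_p(n^{-1/2}+m^{-1/2})$ for $i\le k$, which proves
Theorem \ref{thm:random}. By \eqref{eq:joint}, the right side converges in
distribution to $V_i$ if $m/n_i\to\infty$, and to $V_i-\gamma_i^{-1/2}V_0$ if
$m/n_i\to\gamma_i\in(0,\infty)$. If $m/n_i\to0$, multiplying by $(m/n_i)^{1/2}$
gives the limit $-V_0$. This proves Theorem \ref{thm:gap}.

When $m/n_L\to\infty$, the convergence to $V_i$ holds jointly for $i\le k$. The
law of $(V_1,\ldots,V_k)$ is
$\mixN\{0,\bdiag(\dot K_1,\ldots,\dot K_k),F_{\dot b}\}$, and applying $A_r$
proves Corollary \ref{cor:joint}. Finally, Lemma \ref{lem:lin} gives
$n_i^{1/2}x^\top\delta_i\tod x^\top V_i$, which is Theorem \ref{thm:lin}. \qed

\section{Proof of Proposition \ref{prop:local}}

Fix $\rho>0$. Let $T_i$ be a compact interval containing
$[\dot\eta_{ij}-\rho,\dot\eta_{ij}+\rho]$ for all $j$, whose closed
$\rho$-neighbourhood $T_i'$ lies in the domain of $a$. Choose a continuously
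differentiable $\psi_i:\mathbb R\to T_i'$ that is the identity on $T_i$ and has
$|\psi_i'|\le1$. Define $a_i$ on $\mathbb R$ by $a_i''=a''\circ\psi_i$ and
$a_i=a$ on $T_i$. Then $a_i$ satisfies (C1) with $c_0^{-1}=\kappa_i$, where
$\kappa_i$ is any upper bound for $a''$, $1/a''$ and $|a'''|$ on $T_i'$.

Let $\tilde Q$ be $Q$ with $a_i$ replacing $a$ in cluster $i$, keeping the
data, $\hat G$ and $\hat\phi$ unchanged. In this section, $\delta_i$ and
$\Lambda$ refer to the maximizer of $\tilde Q$. The vectors $\varepsilon_i$ and
$u_i$ are as before. The pathwise inequalities in Lemmas \ref{lem:basic} and
\ref{lem:lin} use only the bounds in (C1) for the cluster concerned, so they
hold with $\kappa_i$ for $\kappa$ and $R_i=\kappa_i^4h_i\xi_i$.

If $L\max_i\|\delta_i\|<\rho$, then $Q=\tilde Q$ near the maximizer of
$\tilde Q$. That point is then a local, and hence the unique global, maximizer
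of the strictly concave function $Q$. It therefore suffices to prove the
conclusions for $\tilde Q$ and to show that $\max_i\|\delta_i\|=o_p(1)$.

\underline{Part (a):} For small $\rho$, one interval and one constant $\kappa$
serve for all clusters. The fourth moments of the residuals are bounded, since
they are continuous in $\dot\eta_{ij}$. The proof of Theorem \ref{thm:cond} now
applies to $\tilde Q$, and it includes the bound
$\sum_i\|\delta_i\|^2=O_p(m/n)=o_p(1)$.

\underline{Part (b):} Here $\dot\phi=1$, and both families satisfy
$e^{-|\eta|}/4\le a''(\eta)\le e^{|\eta|}$ and $|a'''|\le a''$. Take $\rho=1$,
$T_i=[-M_i,M_i]$ with $M_i=1+L\|\dot\beta+\dot b_i\|$, and
$\kappa_i=4e^{M_i+1}$. The $\kappa_i$ are identically distributed and, by
normality, have moments of all orders.

The fourth central moment is $\mu+3\mu^2$ for a Poisson variable with mean
$\mu$, and at most one for a Bernoulli variable. So
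$E(\varepsilon_{ij}^4\mid\dot b)\le4\kappa_i^2$, and conditional independence
gives $E\{(w^\top\varepsilon_i)^4\mid\dot b\}\le12\kappa_i^2$ for every fixed
unit vector $w$. Writing $z_i^2$ as a sum of $p$ squares
$(w^\top\varepsilon_i)^2$, we obtain $E(z_i^4\mid\dot b)\le12p^2\kappa_i^2$.
Since $\max_ih_i=O(n^{-1})$, it follows that
\[
ER_i^2=O(n^{-2}),\qquad E\|u_i\|^2\le p\,h_iE\kappa_i=O(n^{-1}),
\]
uniformly in $i$. Thus \eqref{eq:R} and \eqref{eq:u} hold, and with them Lemmas
\ref{lem:basic} and \ref{lem:lin}. The first assertion of Lemma \ref{lem:clt}
also holds, since $\kappa_i$ is a constant given $\dot b_i$. These are all the
inputs to Section S2.2, which therefore applies to $\tilde Q$. Finally,
\[
\max_i\|\delta_i\|^2\le\Lambda\Big(\sum_{i=1}^mR_i^2\Big)^{1/2}
=O_p(m^{1/2}/n)=o_p(1),
\]
as required. \qed

\end{document}
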